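# The Exact Range of a Histogram Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ryabko and Suzuki construct Bayesian measures by weighting Krichevsky–Trofimov estimators over a sequence of histograms. We ask exactly which i.i.d. sources such a measure learns, in the sense that its per-symbol redundancy vanishes almost surely. To the $k$-th histogram we attach a cost $\ell_k(y)$, in terms of which the known sufficient condition reads $\inf_kE\ell_k(Y)<\infty$. For every $\sigma$-finite reference measure and every generating histogram sequence, we prove that $E\inf_k\ell_k(Y)<\infty$ is sufficient. It is also necessary, unless the source is a limit of the measures that spread their mass equally over the cells.

We then treat the sequence with center $a$ and scale $\sigma$ that Suzuki proposed as universal, using Lebesgue measure and weights that decay at most exponentially. It learns precisely the densities with finite entropy and $E2^{|Y-a|/\sigma}<\infty$, and one further density. For several variables, a product of sample maxima replaces the moment.

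Finally, we prove that the associated independence test is strongly consistent under explicit conditions that involve no smoothness, and we show that it can fail without them. For standard Laplace marginals and $a=0$, $\sigma=1$, it eventually accepts independence under every joint law with finite mutual information.

**Keywords:** universal coding, Bayesian measure, histogram sequence, redundancy, independence test

## 1 Introduction

Suppose that a data set has two columns $X$ and $Y$, each discrete, continuous or mixed, and that we must say whether they are independent. Suzuki [13] proposes to compute Bayesian densities $g_X^n$, $g_Y^n$, $g_{XY}^n$ of the $n$ examples, and to accept independence when

$$\beta_n:=\frac{g^n_{XY}(x^n,y^n)}{g_X^n(x^n)\,g_Y^n(y^n)}\le\frac{p}{1-p},\tag{1}$$

where $0<p<1$ is the prior probability of independence. Following Ryabko [11], each $g^n$ is a weighted sum over finer and finer histograms. It is called *universal* at a source with density $f$ if, with probability one,

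$$R_n:=\frac1n\log\frac{f(y_1)\cdots f(y_n)}{g^n(y^n)}\to0 .$$

We call the set of these sources the *range* of the histogram sequence.

Ryabko's condition for universality is $D(f\|f_k)\to0$, where $f_k$ is the $k$-th histogram of $f$. Dębowski [5] proved that, for a finite reference measure, a mixture of this type is universal at all stationary ergodic sources with finite divergence rate. He also gave sufficient conditions for infinite reference measures. Finite divergence from a reference is likewise the hypothesis of Barron, Györfi and van der Meulen [2]. In the opposite direction, no code is universal for all sources on an infinite alphabet [7, 8]. These results do not identify the sources at which a given histogram sequence fails.

Suzuki [13] observed that the range depends on the sequence, and he exhibited a sequence on $\mathbb R$ that is claimed to have no restriction at all. The claim is not correct. Its proof passes from pointwise convergence of $f_k$ to $D(f\|f_k)\to0$, whereas for a Gaussian density $D(f\|f_k)=\infty$ for every $k$. Nevertheless, we shall see that Gaussian densities are in the range. Thus Ryabko's condition is not the true boundary.

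Our aims are

1. to replace Ryabko's condition by one that is necessary and sufficient, apart from an explicit set of exceptional sources;
2. to determine the range of Suzuki's sequence for Lebesgue measure, with no exceptions and for any number of variables; and
3. to find out when the test (1) is right.

The third aim does not follow from the first two. Under independence, universality gives only $\frac1n\log\beta_n\to0$, which does not determine the decision. Consistency of related scores and statistics is studied in [14, 15], and universally consistent tests of other kinds are known [6]. Our concern is the rule (1) itself.

Section 2 fixes the notation. Sections 3, 4 and 5 meet the three aims in Theorems 1, 2 and 3, and Section 6 lists what remains open. All sources are i.i.d., logarithms are natural, $\log^+=\max(\log,0)$, and $f^n:=f(y_1)\cdots f(y_n)$.

## 2 Preliminaries

### 2.1 The measure

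Let $\eta$ be a $\sigma$-finite measure on a Borel set $B\subset\mathbb R$, and let the law $\mu$ of $Y$ have density $f$ with respect to $\eta$. A *histogram sequence* is a sequence $B_1,B_2,\dots$ of finite partitions that together generate the Borel sets of $B$. We require that $B_1$ have at least two cells and that $B_{k+1}$ properly refine $B_k$. We call $k$ the *level*, write $m_k=|B_k|$, and let $t_k(y)$ be the cell of $B_k$ containing $y$.

We set $1/\eta(b)=0$ when $\eta(b)$ is $0$ or $\infty$. Cells with $\eta(b)=0$ are almost surely never visited. Put

$$f_k(y):=\frac{\mu(t_k(y))}{\eta(t_k(y))},\qquad q_k(y):=\frac1{m_k\,\eta(t_k(y))}.$$

Let $c_i$ be the number of $y_1,\dots,y_i$ that lie in $t_k(y_{i+1})$. The Krichevsky–Trofimov probability [9] of the observed cells is $Q_k^n=\prod_{i=0}^{n-1}(c_i+\frac12)/(i+\frac{m_k}2)$. Given weights $w_k>0$ with sum one, define

$$g_k^n:=\frac{Q_k^n}{\prod_{i=1}^n\eta(t_k(y_i))}=\prod_{i=0}^{n-1}q_k(y_{i+1})\frac{2c_i+1}{1+2i/m_k},\qquad g^n:=\sum_kw_kg_k^n.\tag{2}$$

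Each of these has integral at most one.

For $Y=(Y^{(1)},\dots,Y^{(d)})$, a level is a vector $k=(k^{(1)},\dots,k^{(d)})$. The cells, $\eta$, $m_k$ and $w_k$ are the products of those of the coordinates, and (2) is unchanged. We write

$$I:=D(\mu\|\mu^{(1)}\times\dots\times\mu^{(d)})\in[0,\infty].$$

This is $0$ for $d=1$ and the mutual information for $d=2$.

### 2.2 Favored sources

When $m_k$ is much larger than $n$, the density $g_k^n$ hardly learns from the data, and simply guesses $q_k$. The guess may happen to be right.

Let $u_k$ be the measure with density $q_k$. We say that $\mu$ is *favored* if, along some sequence of distinct levels, $u_k(b)\to\mu(b)$ for every cell $b$ of every level.

**Example 1.** For the dyadic partitions of $[0,1)$ with Lebesgue measure, only the uniform law is favored. For $B=\{1,2,\dots\}$ and $B_k=\{\{1\},\dots,\{k\},\{k+1,k+2,\dots\}\}$, no law is favored, because $u_k(\{h\})\to0$ for each $h$.

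If a law of two variables is favored, so is at least one of its marginals. Indeed, along a subsequence one coordinate of the level tends to infinity, while the total mass of $u_k$ tends to one.

### 2.3 Three lemmas

Let $\hat P_k^n=\prod_b(n_b/n)^{n_b}$ be the maximum likelihood of the observed cells, where $n_b$ is the count of cell $b$. The first two lemmas are standard. The second is often called Barron's inequality [1].

**Lemma 1.** For $m_k\le n$, with an absolute constant in the error term,

$$\log Q_k^n=\log\hat P_k^n-\frac{m_k-1}2\log\frac n{m_k}+O(m_k).$$

(See Appendix A.)

**Lemma 2.** If $G_n\ge0$ and $\int G_n\,d\eta^n\le a_n$, then almost surely $G_n\le n^2a_nf^n$ for all large $n$. In particular, $\liminf R_n\ge0$.

*Proof.* We have $E[G_n/f^n]\le a_n$. Apply Markov's inequality and the Borel–Cantelli lemma. ∎

The next lemma discards the fine levels. It uses the testing argument of Schwartz [12].

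**Lemma 3.** If $\mu$ is not favored, then for each $\delta\in(0,1]$ there is $c>0$ such that almost surely, for all large $n$,

$$\sum_{k:\,m_k\ge\delta n}w_kg_k^n\le e^{-cn}f^n .$$

*Proof.* There are countably many cells. By a diagonal argument, there are a finite family $\mathcal F$ of cells and $\gamma\in(0,1)$ such that $\max_{b\in\mathcal F}|u_k(b)-\mu(b)|\ge\gamma$ for all but finitely many $k$.

Put $r=\lfloor\gamma\delta n/8\rfloor$. Let $E_n$ be the event that every $b\in\mathcal F$ has relative frequency within $\gamma/2$ of $\mu(b)$ among $y_1,\dots,y_r$. Under $\mu$, almost surely $E_n$ holds for all large $n$.

Let $n$ be large and $m_k\ge\delta n$, and choose $b\in\mathcal F$ with $|u_k(b)-\mu(b)|\ge\gamma$. Consider the process that draws cells according to $Q_k$, and then draws a point of each cell from normalized $\eta$. It outputs a dummy symbol if the cell has measure $0$ or $\infty$. Its density on $B^n$ is $g_k^n$.

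After $i<r$ steps, the law of the next output is a mixture that gives weight at least $1-2i/m_k\ge1-\gamma/4$ to the law of the first output. Hence the conditional probability of $b$ is within $\gamma/4$ of $u_k(b)$. On $E_n$, the frequency of $b$ differs from $u_k(b)$ by at least $\gamma/2$. The Azuma–Hoeffding inequality therefore gives

$$\int_{E_n}g_k^n\,d\eta^n\le2e^{-r\gamma^2/8}.$$

Sum with the weights $w_k$ and apply Lemma 2. ∎

## 3 The exact form of Ryabko's condition

For one variable, define the cost of level $k$ at $y$, and the least cost, by

$$\ell_k(y):=m_k+\log\frac1{w_k}+\log^+\!\big[f(y)\,\eta(t_k(y))\big],\qquad T(y):=\min_k\ell_k(y).$$

The divergence $D(f\|f_k)$ differs from $E\log[f(Y)\eta(t_k(Y))]$ by an entropy of at most $\log m_k$. By martingale convergence of divergences, it tends to zero as soon as it is finite for one $k$ (see [5]). Thus Ryabko's condition says that $\inf_kE\ell_k(Y)<\infty$. The exact condition exchanges the infimum and the expectation.

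**Theorem 1.** Fix any $\sigma$-finite $\eta$, any histogram sequence and any weights.

1. If $ET(Y)<\infty$, then $R_n\to0$ almost surely.
2. If $ET(Y)=\infty$ and $\mu$ is not favored, then $\limsup R_n>0$ almost surely.

We prove the first part in a form that also serves several variables. A measurable map $\kappa:B\to\{1,2,\dots\}$ is *admissible* if $EL(Y)<\infty$, where

$$L(y):=\log m_{\kappa(y)}+\log\frac1{w_{\kappa(y)}}+\log^+\!\big[f(y)\,\eta(t_{\kappa(y)}(y))\big].$$

Given such a map for each of $d$ coordinates, put

$$M_n:=\prod_{s=1}^d\ \max_{i\le n}\,m^{(s)}_{\kappa^{(s)}(y_i^{(s)})},\qquad F(y):=\prod_{s=1}^df^{(s)}(y^{(s)}).\tag{3}$$

**Lemma 4.** Suppose that each coordinate has a density and an admissible map. The joint law may be arbitrary. Then almost surely, along every subsequence on which $M_n/n\to0$,

$$\frac1n\log\frac{g^n}{F^n}\to I .$$

*Proof.* If $I<\infty$, the joint law has a density. Lemma 2 and the law of large numbers then show that the upper limit is at most $I$. It remains to bound the lower limit.

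Fix an integer $l$ and a rational $\varepsilon\in(0,1)$. Let $k(n)$ be the level with coordinates

$$k^{(s)}(n)=\max\{l,\kappa^{(s)}(y_1^{(s)}),\dots,\kappa^{(s)}(y_n^{(s)})\}.$$

Along the subsequence, $m_{k(n)}=O(M_n)=o(n)$. Write $L=\sum_sL^{(s)}$. Integrability gives $\max_{i\le n}L(y_i)=o(n)$, so $\log(1/w_{k(n)})=o(n)$.

Let $f_l$ be the joint histogram at level $(l,\dots,l)$, and set

$$h(y):=(1-\varepsilon)f_l(y)+\varepsilon\prod_{s=1}^d\ \sum_{j\le k^{(s)}(n)}w_j^{(s)}q_j^{(s)}(y^{(s)}).$$

This function is constant on the cells of level $k(n)$ and has integral at most one. Therefore $\prod_ih(y_i)\le\hat P_{k(n)}^n/\prod_i\eta(t_{k(n)}(y_i))$, and Lemma 1 gives

$$g^n\ge e^{-o(n)}\prod_{i=1}^nh(y_i).$$

At each example, keeping only the terms $j=\kappa^{(s)}$ shows that $h\ge\varepsilon e^{-L}F$. Hence $\log(F/h)\le\psi_l$ at each example, where

$$\psi_l:=\min\Big\{\log\frac F{(1-\varepsilon)f_l},\ L+\log\frac1\varepsilon\Big\}.$$

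The function $\psi_l$ does not depend on $n$ and has an integrable upper bound. By the law of large numbers, the lower limit in question is at least $-E\psi_l$.

Now let $l\to\infty$. Almost every $y^{(s)}$ lies in some cell of finite measure, because $L<\infty$. Martingale convergence on that cell gives $f_l^{(s)}\to f^{(s)}$. Also, the ratio of $\mu(t_l(y))$ to the product of the marginal cell probabilities converges $\mu$-almost surely to a limit $\rho(y)$. This limit is the density of $\mu$ with respect to the product of its marginals, with the value $\infty$ on the singular part.

Thus $f_l/F\to\rho$ and $E\log\rho=I$. The reverse Fatou lemma yields

$$\limsup_lE\psi_l\le-I-\log(1-\varepsilon).$$

Let $\varepsilon\to0$. Only countably many null sets were used, and none depends on the subsequence. ∎

*Proof of Theorem 1.* For part 1, let $\kappa(y)$ be the least level attaining $T(y)$. Then $L\le T$ and $M_n\le\max_{i\le n}T(y_i)=o(n)$ almost surely. Apply Lemma 4 with $d=1$.

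For part 2, the second Borel–Cantelli lemma shows that $T(y_n)>3n$ infinitely often. For such an $n$, large enough, split the levels into three groups.

- The levels with $m_k\ge n$ contribute at most $e^{-cn}f^n$ to $g^n$, by Lemma 3.
- The levels with $m_k<n$ and $w_k<e^{-n}$ have total weight at most $ne^{-n}$. By Lemma 2 they contribute at most $n^3e^{-n}f^n$.
- For every other level, $\ell_k(y_n)>3n$ forces $1/\eta(t_k(y_n))\le e^{-n}f(y_n)$. Moreover, $g_k^n\le g_k^{n-1}/\eta(t_k(y_n))$. These levels therefore contribute at most $e^{-n}f(y_n)g^{n-1}$, which is at most $n^2e^{-n}f^n$ by Lemma 2.

Hence $\limsup R_n\ge\min(c,1)>0$. ∎

**Example 2.** Suppose that $\eta$ is finite and that $\eta(b)\ge e^{-Cm_k}$ for all $k$ and $b\in B_k$. Then

$$\frac{\log^+f}{C+1}\le T\le\log^+f+O(1).$$

This applies to the dyadic sequence, and to the discrete sequence of Example 1 with $\eta(\{h\})=1/(h(h+1))$, both used in [13]. In these two cases the range is exactly $\{\mu:D(\mu\|\eta)<\infty\}$.

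**Example 3.** Take the discrete sequence with $\log(1/w_k)=O(k)$. For counting measure, $T(h)\asymp h$ on the support of $\mu$, so the range is exactly $\{\mu:EY<\infty\}$. For $\eta(\{h\})=2^{-h^2}$, we still have $T(h)=O(h)$, while Ryabko's condition requires $EY^2<\infty$. So his condition is not necessary even for a finite reference measure.

## 4 The range of Suzuki's sequence

Let $\eta$ be Lebesgue measure, and fix $a\in\mathbb R$ and $\sigma>0$. The first partition in [13] cuts $\mathbb R$ at $a$. To pass from level $k$ to level $k+1$, one bisects every bounded cell and adds cuts at $a\pm k\sigma$. Thus $m_k=2^k$. In this section we assume that $\log(1/w_k)=O(k)$, which allows both $w_k=2^{-k}$ and $w_k=1/(k(k+1))$.

Apart from a null set, the first level at which $y$ lies in a bounded cell is

$$\kappa(y)=\lceil|y-a|/\sigma\rceil+1,$$

and that cell has length $\sigma$. The sequence conceals a probability density,

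$$q(y):=2^{-\kappa(y)}/\sigma .$$

Every cell of level $k$, bounded or not, has $q$-probability $2^{-k}$. Moreover, $q_k=q$ on the bounded cells and $q_k=0$ on the two unbounded ones. Hence $q$ is the only favored source.

For $d$ variables, each coordinate may have its own $a$ and $\sigma$, and $q$ denotes the product density. We define $M_n$ by (3) with these maps $\kappa$. It is the number of cells at the first level that puts all the examples in bounded cells. Up to a factor of at most $4^d$, it equals

$$\prod_{s=1}^d\ \max_{i\le n}2^{|y_i^{(s)}-a^{(s)}|/\sigma^{(s)}}.$$

Consider the condition

$$\sum_{r\ge1}P(M_{2^r}>2^r)<\infty.\tag{4}$$

**Lemma 5.** If (4) holds, then $M_n/n\to0$ almost surely. Otherwise, $\limsup M_n/n=\infty$ almost surely.

(See Appendix B. Strong laws for maxima of products are studied in depth in [4].)

For $d=1$, Lemma 5 and the Borel–Cantelli lemmas show that (4) is equivalent to $E2^{|Y-a|/\sigma}<\infty$.

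**Theorem 2.** Let $f$ be any density on $\mathbb R^d$. In the setting of this section, the following statements hold almost surely.

1. If $D(f\|q)<\infty$, then $R_n\to0$ along every subsequence on which $M_n/n\to0$, and $R_n\to D(f\|q)$ along every subsequence on which $M_n/n\to\infty$.
2. If $D(f\|q)<\infty$ and (4) holds, then $R_n\to0$. In all other cases, $\limsup R_n=D(f\|q)$.

In particular, for $d=1$ the range consists of $q$ and the densities with $E\log^+f(Y)<\infty$ and $E2^{|Y-a|/\sigma}<\infty$.

Thus the measure either learns the source, or infinitely often does no better, to first order, than the fixed density $q$.

*Proof.* Put $\rho=f/q$ and $D=D(f\|q)$.

*Infinite divergence.* By (2) and Lemma 2, for large $n$,

$$g^n\le2n\,q(y_n)\,g^{n-1}\le2n^3q(y_n)f^{n-1}.$$

Hence $R_n\ge\frac1n\log\rho(y_n)-o(1)$. If $D=\infty$, then $E\log^+\rho=\infty$, and the second Borel–Cantelli lemma gives $\limsup R_n=\infty$.

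From now on, assume $D<\infty$.

*Few cells.* We have $D=I+\sum_sD(f^{(s)}\|q^{(s)})$, so every term is finite. In one coordinate, the variational inequality for divergence gives

$$\tfrac12\log2\cdot E\kappa\le D(f\|q)+\log\int2^{\kappa/2}q<\infty .$$

Also $E\log^+f<\infty$, since $q$ is bounded. Conversely, these two moment conditions imply finite divergence in one coordinate, which will give the last sentence of the theorem.

It follows that each $\kappa^{(s)}$ is admissible. Since $\frac1n\log(f^n/F^n)\to I$, Lemma 4 shows that $R_n\to0$ along every subsequence on which $M_n/n\to0$.

*An upper bound for all $n$.* Let $K_n$ be the level with coordinates $\max_{i\le n}\kappa^{(s)}(y_i^{(s)})$. These coordinates are $o(n)$ almost surely, and $m_{K_n}=M_n$. Raise each of them, if necessary, to $\lceil2\log_2n\rceil$.

The resulting level $k$ has $m_k\ge n^2$ and $\log(1/w_k)=o(n)$. By (2),

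$$g_k^n\ge q^ne^{-n^2/m_k}\ge q^n/e .$$

Thus $\limsup R_n\le D$.

*Many cells.* Put $\Gamma_k=\sum_{i=0}^{n-1}\log(2c_i+1)$, with the counts taken at level $k$. This quantity decreases under refinement, and $g_k^n=0$ unless $k\ge K_n$ in every coordinate. Hence

$$g^n\le q^n\exp\Gamma_{K_n}.\tag{5}$$

Fix a level $k$. The function $\rho_k(y)=m_k\mu(t_k(y))$ is the conditional expectation of $\rho$ under $q$, given the cell. The function $\varphi(x)=x\log(1+2nx/m_k)$ is convex. Two applications of Jensen's inequality give

$$\frac1nE\Gamma_k\le E\log\big(1+2n\mu(t_k(Y))\big)=\int\varphi(\rho_k)\,q\le\int\varphi(\rho)\,q=\Delta(n/m_k),$$

where $\Delta(x):=E\log(1+2x\rho(Y))$. By dominated convergence, $\Delta(x)\to0$ as $x\to0$.

The sum $\Gamma_k$ depends only on the final cell counts, and changing one example changes it by at most $\log2n$. The bounded differences inequality [10] gives

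$$P(\Gamma_k>E\Gamma_k+n^{2/3})\le\exp(-2n^{1/3}/\log^22n).$$

This remains summable after a union bound over the $n^d$ levels with all coordinates at most $n$. These levels eventually include $K_n$, so (5) yields

$$R_n\ge D-\Delta(n/M_n)-o(1).$$

Together with the upper bound, this completes part 1. Part 2 now follows from Lemma 5. ∎

**Example 4.** Every nondegenerate Gaussian density on $\mathbb R^d$ is in the range. For a Student density with finite mean, $M_n/n\to\infty$, so $R_n\to D(f\|q)>0$ whatever $a$ and $\sigma$ are.

**Example 5.** Let every coordinate have the Laplace density $e^{-|y|/\theta}/(2\theta)$, with a common scale $\sigma$ for the histograms, and let $I<\infty$. Then $P(2^\kappa>x)\asymp x^{-\alpha}$, where $\alpha=\sigma/(\theta\log2)$.

If $\alpha>d$, then $E2^{d\kappa}<\infty$ and $M_n=o(n)$. If $\alpha\le d$, split the examples into $d$ blocks. With probability bounded away from zero, the maximum of $2^{\kappa^{(s)}}$ over the $s$-th block exceeds $n^{1/d}$ for every $s$, so (4) fails. Therefore

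$$f\text{ is in the range}\iff\sigma>d\,\theta\log2 .$$

If $\alpha<d$, then each of the $d$ maxima eventually exceeds $n^{1/\alpha-\varepsilon}$, for any $\varepsilon>0$. So $M_n/n\to\infty$ and $R_n\to D(f\|q)>0$.

## 5 When the independence test is right

We return to arbitrary histogram sequences for $X$ and $Y$, with product weights for the pair. We do not assume a joint density. Marginal densities do not guarantee one, as the case $X=Y$ shows.

**Theorem 3.** Suppose that $ET_X(X)<\infty$ and $ET_Y(Y)<\infty$.

1. If $X$ and $Y$ are independent and their joint law is not favored, then $\beta_n\le n^{-1/2+o(1)}$ almost surely.
2. Suppose that $M_n/n\to0$ almost surely for some admissible maps. Then $\frac1n\log\beta_n\to I\in[0,\infty]$ almost surely.

The hypothesis of part 2 holds for every joint law if one marginal satisfies Ryabko's condition. It also holds if $ET_X^u+ET_Y^v<\infty$ for some $u,v>1$ with $1/u+1/v=1$.

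We need a bound that is uniform over the coarse levels. Put

$$S_k^n:=\log\frac{\hat P_k^n}{\prod_{i=1}^n\mu(t_k(y_i))}.$$

**Lemma 6.** Let $d\le2$. For every $C>0$ there is $\delta\in(0,1)$ such that, almost surely,

$$\max_{k:\,m_k<\delta n}\Big\{S_k^n+Cm_k-\max\Big(\frac12,\frac{m_k}8\Big)\log\frac n{m_k}\Big\}\le-\Big(\frac12-o(1)\Big)\log n .$$

(See Appendix C.)

*Proof of Theorem 3.* Part 2 follows from Lemma 4 for the pair and Theorem 1 for the marginals. Under Ryabko's condition, a constant map is admissible for that marginal, and we use the minimizing map for the other. Under the moment condition, the minimizing maps give $M_n=o(n^{1/u})\,o(n^{1/v})$.

For part 1, take a level $(j,k)$ whose coordinates have $m$ and $m'$ cells, with $mm'\le n$. By (2),

$$g_{j,k}^n=\frac{Q_{j,k}^n}{Q_j^nQ_k^n}\,g_j^n\,g_k^n .$$

By independence, $\hat P_j^n\hat P_k^n$ is at least the true probability of the observed pairs of cells. Three applications of Lemma 1 give

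$$\log\frac{Q_{j,k}^n}{Q_j^nQ_k^n}\le S_{j,k}^n-\frac{(m-1)(m'-1)}2\log\frac n{mm'}+Cmm'.$$

Here the terms $\frac{m-1}2\log m'$ and $\frac{m'-1}2\log m$ have been absorbed into $Cmm'$.

Since $m,m'\ge2$, we have $(m-1)(m'-1)/2\ge\max(\frac12,\frac{mm'}8)$. Take $\delta$ from Lemma 6. The levels with $mm'<\delta n$ then contribute at most $n^{-1/2+o(1)}g_X^ng_Y^n$ to $g_{XY}^n$.

By Lemma 3, the other levels contribute at most $e^{-cn}f_X^nf_Y^n$. By Theorem 1, this equals $e^{-cn+o(n)}g_X^ng_Y^n$. ∎

For Suzuki's sequence we obtain an exact answer.

**Corollary 1.** In the setting of Section 4, let each marginal satisfy $E\log^+f<\infty$ and $E2^\kappa<\infty$.

1. If $X$ and $Y$ are independent, then (1) is almost surely right for all large $n$.
2. If $0<I<\infty$, the same holds if and only if (4) holds. When (4) fails, almost surely

$$\liminf\frac1n\log\beta_n=-D(f_X\|q_X)-D(f_Y\|q_Y)<0 .$$

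*Proof.* The assumptions give $ET<\infty$ for both marginals. Neither marginal equals its density $q$, because $\int2^\kappa q=\infty$. So the pair is not favored, and part 1 follows from Theorem 3.

If $I<\infty$, then $\frac1n\log\beta_n=I-R_n+o(1)$, where $R_n$ is the redundancy of the pair. Apply Theorem 2 with $D(f\|q)=I+D(f_X\|q_X)+D(f_Y\|q_Y)$. ∎

**Example 6.** Take standard Laplace marginals, with $a=0$ and $\sigma=1$. In Example 5 we then have $\alpha=1/\log2$, which lies between $1$ and $2$. Each marginal is learned, but the pair is not. For every joint law with $I<\infty$, however large $I$ is,

$$\frac1n\log\beta_n\to-2D(f_X\|q_X)<0 .$$

The test eventually declares independence and never changes its mind.

The exclusion of favored laws in Theorem 3 is also needed.

**Example 7.** Use dyadic histograms on $[0,1)$ and $w_j=1/(j(j+1))$. By Theorem 3, the test is eventually right for every pair whose marginals have finite divergence from the uniform law, except possibly the uniform law on the square. There it fails.

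Indeed, for a uniform marginal, Lemmas 1 and 6 bound the contribution to $g_X^n$ of the levels with $2^j<\delta n$ by $n^{-1/2+o(1)}$. The remaining levels contribute a quantity with mean $O(1/\log n)$. Hence $g_X^ng_Y^n=O_P(1/\log^2n)$.

On the other hand, (2) gives $g_{j,k}^n\ge1/e$ whenever $2^j\ge n^2$. These levels have total weight $1/\lceil2\log_2n\rceil$. Therefore $\beta_n\to\infty$ in probability, although $X$ and $Y$ are independent. A similar failure at the uniform source is known for Markov order estimation [3].

Both failures can be avoided by letting the histograms widen quickly and refine slowly. Let $\eta$ be Lebesgue measure, or Lebesgue measure plus counting measure on the integers. Let $B_k^\circ$ have as cut points the numbers $\pm2^{2^i}$, $0\le i<k$, and the first $k$ terms of a fixed dense sequence of distinct irrationals.

**Corollary 2.** Use $\{B_k^\circ\}$ for both variables, with $\log(1/w_k)=O(k)$. Suppose that each marginal has a density with $E\log^+f<\infty$, and that $E\log^+|X|+E\log^+|Y|<\infty$. Then, for every joint law, almost surely $\frac1n\log\beta_n\to I$ and the test (1) is right for all large $n$.

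*Proof.* Here $m_k=3k+1$. Let $\kappa(y)$ be the least $k$ with $|y|<2^{2^{k-1}}$. This bound is at most $\max(2,y^2)$, so

$$\ell_{\kappa(y)}(y)\le C(1+\log^+|y|)+\log^+f(y).$$

Thus $ET<\infty$ and $\kappa$ is admissible. Also $Em_\kappa^2<\infty$, which gives $M_n=o(n)$.

Finally, if $b$ is the right unbounded cell of a fixed level, then $\liminf_ku_k(b)\ge1/3$. These cells decrease to the empty set, so no probability law is favored. Apply Theorem 3. ∎

## 6 Concluding Remarks

For i.i.d. sources and Krichevsky–Trofimov histograms, we have shown that

1. outside the favored sources, the range of a histogram sequence for one variable is given by $E\min_k\ell_k(Y)<\infty$;
2. for Lebesgue measure and weights that decay at most exponentially, the range of Suzuki's sequence is governed by a hidden density $q$ and by the growth of the sample maxima; and
3. the test (1) is strongly consistent under the conditions of Theorem 3, and can fail when they are dropped.

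The parameter $\sigma$ therefore affects more than small samples. For exponential tails it decides whether anything is learned, and the required value grows linearly with the number of variables. This matters in the applications proposed in [13], where scores for different numbers of variables are compared.

Three questions remain open here. We have not classified the favored sources of an arbitrary sequence. For arbitrary sequences in several variables, Lemma 4 gives only a sufficient condition for universality. We have also not treated sources with memory.

## Appendix A: Proof of Lemma 1

Write $m=m_k$. In terms of the Gamma function,

$$Q_k^n=\frac{\Gamma(m/2)}{\Gamma(n+m/2)}\prod_b\frac{\Gamma(n_b+1/2)}{\Gamma(1/2)}.$$

Stirling's formula gives $\log\Gamma(z)=(z-\frac12)\log z-z+O(1)$, uniformly for $z\ge\frac12$. In particular, $\log\Gamma(n_b+\frac12)=n_b\log n_b-n_b+O(1)$, with $0\log0=0$. Hence

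$$\log Q_k^n=\log\hat P_k^n-n\log\Big(1+\frac m{2n}\Big)-\frac{m-1}2\log\Big(1+\frac{2n}m\Big)+O(m).$$

The second term is $O(m)$. For $m\le n$, the last logarithm differs from $\log(n/m)$ by at most $\log3$. ∎

## Appendix B: Proof of Lemma 5

Fix an integer $h\ge1$, and take $r$ with $2^{r-h}\ge2d$. The value of $M_{2^r}$ is attained on a set of at most $d$ examples. A uniformly random permutation places all of them among the first $2^{r-h}$ with probability at least $2^{-(h+1)d}$. By exchangeability, for every $x$,

$$P(M_{2^{r-h}}>x)\ge2^{-(h+1)d}\,P(M_{2^r}>x).$$

If (4) holds, take $x=2^{r-h}$. Then $\sum_rP(M_{2^r}>2^{r-h})<\infty$. Since $M_n$ is nondecreasing, $\limsup M_n/n\le2^{1-h}$ almost surely.

If (4) fails, take $x=2^r$. Then $\sum_rP(M_{2^r}>2^{r+h})=\infty$. The blocks of examples with indices in $(2^r,2^{r+1}]$ are independent, so $M_{2^{r+1}}>2^{r+h}$ infinitely often, almost surely.

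In both cases, let $h\to\infty$. ∎

## Appendix C: Proof of Lemma 6

For a Poisson variable $N$ with mean $\lambda>0$, put $H=N\log(N/\lambda)-N+\lambda\ge0$. Chernoff's bound on both sides gives $P(H>x)\le2e^{-x}$, so $Ee^{H/2}\le3$.

Give each cell $b$ of positive probability an independent Poisson count with mean $n\mu(b)$. The total equals $n$ with probability at least $1/(e\sqrt n)$. Conditionally on this event, the counts are multinomial and the variables $H$ add up to $S_k^n$. Therefore

$$Ee^{S_k^n/2}\le e\sqrt n\,3^{m_k},\qquad P(S_k^n>2m_k\log3+8\log n)\le e\,n^{-7/2}.$$

At most $n^2$ levels have $m_k<n$. So almost surely, for large $n$, all of them satisfy $S_k^n\le2m_k\log3+8\log n$.

Choose $\delta\le1/e$ with $C+2\log3\le\frac1{16}\log(1/\delta)$. The function $m\log(n/m)$ increases for $m\le n/e$. Hence, for $144\le m_k<\delta n$, the expression in the lemma is at most

$$8\log n-\frac{m_k}{16}\log\frac n{m_k}\le8\log n-9\log\frac n{144}=-\log n+O(1).$$

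Only finitely many levels have $m_k<144$. For each of them, $S_k^n$ is bounded by Pearson's $\chi^2$ statistic, which is $O(\log\log n)$ by the law of the iterated logarithm. The expression is then at most $-\frac12\log n+O(\log\log n)$. ∎
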